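# On the Set Covering Polytope: Generating the Facets with Coefficients in {0,1,2}

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng characterized the valid inequalities $\alpha x\ge 2$ for the set covering problem with coefficients in $\{0,1,2\}$, and determined which of them are minimal and which define facets. We ask whether these inequalities can be generated in polynomial time each. The answer depends on the bounds $x\le 1$. For the set covering polyhedron, which omits these bounds, the support of each such facet, other than the original constraints, is the union of the support of a smaller one and at most two rows. Hence these facets can be listed with polynomial delay and in polynomial space. The same holds for the minimal inequalities. For the set covering polytope, which includes the bounds, it is NP-complete to decide whether there is even one such facet besides the original constraints. Finally, for every fixed $k$, the minimal valid inequalities with nonnegative integer coefficients and right-hand side $k$ can be listed in incremental polynomial time.

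## 1. Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones, with column index set $N$. The set covering problem

$$\text{(SC)}\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}$$

has two associated convex hulls, the *polytope* and the *polyhedron*

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\ge 1\},\qquad P_I^*(A):=\operatorname{conv}\{x\in\mathbb Z_+^n \mid Ax\ge 1\}.$$

We identify each row of $A$ with the set of columns in which it has a 1. We assume that no row is empty, and that no row contains another, since a row that does can be deleted. A *cover* is a set $B\subseteq N$ that meets every row, and $\alpha(B):=\sum_{j\in B}\alpha_j$. For $\alpha\ge0$, the inequality $\alpha x\ge k$ is valid for either convex hull exactly when $\alpha(B)\ge k$ for all covers $B$. It is *minimal* if decreasing any one coefficient makes it invalid.

Balas and Ng [4] studied a class C that contains all minimal valid inequalities $\alpha x\ge2$ with coefficients in $\{0,1,2\}$. They gave easily checked conditions for a member of C to be minimal and to define a facet of $P_I(A)$. Their Section 5 describes procedures for generating the minimal members. These may produce an inequality repeatedly, and no bound on their running time is given. The number of facets in C can be exponential (Example 3.1 below), so it is natural to ask about the time spent *per inequality*.

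Following [12], a listing algorithm has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last output is polynomial in $m$ and $n$. It runs in *incremental polynomial time* if these times are polynomial in $m$, $n$ and the number of outputs so far.

We give polynomial delay algorithms for the minimal members of C (Section 2) and for the members that define facets of $P_I^*(A)$ (Section 3). The second algorithm rests on our main structural result, Theorem 3.3. In contrast, it is NP-complete to decide whether $P_I(A)$ has a facet in C other than the rows of $Ax\ge1$ (Section 4). Section 5 treats minimal inequalities with any fixed right-hand side.

The characterization in [4] was extended to right-hand side 3 in [14]. Bienstock and Zuckerberg [6] constructed extended formulations of polynomial size that imply all valid inequalities with nonnegative integer coefficients and a fixed right-hand side; see also [10]. These formulations do not list the inequalities. With no restriction on the right-hand side, Ding, Feng and Zang [8] showed that it is NP-hard to decide whether $P_I^*(A)$ has any facet beyond $Ax\ge1$, $x\ge0$. For the general hardness of polyhedral listing problems, see [13].

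The work closest to ours is that of Abdi, Cornuéjols and Lee [1], which builds on [2]. By examining unions of three rows, they decide in polynomial time whether a clutter has a minor that is a delta or the blocker of an extended odd hole. This tells whether some member of C cuts off a point of the linear relaxation. It does not tell whether such a member can be chosen to define a facet (Example 3.2). The idea that three rows can suffice is theirs; Corollary 3.5 is a statement of the same kind for facets.

We now restate the criteria of [4] in terms of supports. Call $U\subseteq N$ *admissible* if it contains a row. For admissible $U$, let $K(U)$ be the intersection of the rows contained in $U$, let $V(U):=U\setminus K(U)$, and put

$$\alpha^U_j:=\begin{cases}2& j\in K(U),\\ 1& j\in V(U),\\ 0& j\notin U.\end{cases}$$

The *2-cover graph* $G(U)$ has vertex set $V(U)$. Two vertices $j,h$ are adjacent if every row contained in $U$ contains $j$ or $h$. An isolated vertex counts as a bipartite component.

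1. *The inequality $\alpha^Ux\ge2$ is valid. If $\alpha x\ge2$ is valid, and $\alpha$ is a nonnegative integer vector with support $U$, then $U$ is admissible and $\alpha\ge\alpha^U$.*

2. *The inequality $\alpha^Ux\ge2$ is minimal if and only if $G(U)$ has no isolated vertex.*

3. *It defines a facet of $P_I^*(A)$ if and only if $G(U)$ has no bipartite component.*

4. *Suppose every row has at least two elements, so that $P_I(A)$ is full dimensional. Then $\alpha^Ux\ge2$ defines a facet of $P_I(A)$ if and only if $G(U)$ has no bipartite component and*

$$(1.1)\qquad \text{for every } j\notin U \text{ there is a cover } B \text{ with } j\notin B \text{ and } \alpha^U(B)=2.$$

Statements 1, 2 and 4 are essentially Theorems 2.1–2.3 of [4], and 3 is a variant of 4. We include the short argument.

*Proof of 1–4.* A set $T\subseteq U$ is the trace on $U$ of a cover if and only if it meets every row contained in $U$, and then $T\cup(N\setminus U)$ is a cover. This gives 1. It also shows that the *tight* covers, those with $\alpha^U(B)=2$, have as traces the single elements of $K(U)$ and the edges of $G(U)$. A coefficient is minimal exactly when its column lies in a tight cover, which gives 2.

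In a full dimensional polyhedron, the face $\alpha^Ux=2$ is a facet exactly when no vector $d\ne0$ is orthogonal to all its points. A bipartite component of $G(U)$ yields such a $d$, with entries $1$ and $-1$ on its two sides and $0$ elsewhere. Suppose there is no bipartite component, and let $d$ be orthogonal to the face. If $d$ vanishes outside $U$, then $d_j=0$ on $K(U)$ and $d_j+d_h=0$ on every edge, so $d=0$. For $P_I^*(A)$, the vector $d$ does vanish outside $U$, since the face is unbounded in each direction $j\notin U$. For $P_I(A)$ it does so under (1.1), since $B$ and $B\cup\{j\}$ are both tight. If (1.1) fails for $j$, the face of $P_I(A)$ also lies in the hyperplane $x_j=1$, and so is not a facet. ∎

Let $\mathcal M$ be the family of admissible sets $U$ for which $\alpha^Ux\ge2$ is minimal. Let $\mathcal F\subseteq\mathcal M$ be the family of those for which it defines a facet of $P_I^*(A)$. Membership in either family can be tested in polynomial time. The rows are exactly the admissible sets with $V(U)=\emptyset$. They belong to both families and give the constraints $Ax\ge1$ multiplied by 2; we call these inequalities *trivial*.

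One might try to list $\mathcal F$ by listing $\mathcal M$ and discarding the other sets. The next example shows that this can take superpolynomial time per facet.

**Example 1.1.** Let the columns be the affine hyperplanes of $GF(2)^d$. For each of the $m=2^d$ points, take as a row the set of hyperplanes through it.

The rows contained in an admissible set $U$ correspond to the points of an affine subspace $X$. Two vertices of $G(U)$ are adjacent exactly when they cut $X$ into complementary halves. Fix a point of $X$. Exactly one end of each edge contains it, so $G(U)$ is bipartite. Thus $\mathcal F$ consists of the $m$ rows.

On the other hand, for each affine subspace $X$, the hyperplanes meeting $X$ form a member of $\mathcal M$, since a hyperplane that halves $X$ is adjacent to its complement. Different subspaces give different members. Hence $|\mathcal M|\ge2^{\lfloor d^2/4\rfloor}=m^{\Omega(\log m)}$, while $n<2m$. ∎

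## 2. Generating the Minimal Inequalities in C

We say that an admissible set $U$ *releases* a column $j$ if some row contained in $U$ avoids $j$, that is, if $j\notin K(U)$. In particular, $U$ releases every column outside $U$. It releases a set of columns if it releases each of them. A column released by $U$ is released by every superset of $U$.

**Lemma 2.1.** *Let $U$ be admissible.*

*(i) If $jh$ is an edge of $G(U)$, and an admissible set $U'\subseteq U$ releases both $j$ and $h$, then $jh$ is an edge of $G(U')$.*

*(ii) If $j\in V(U)$, then $U\setminus\{j\}$ is admissible and releases every vertex of $G(U)$ that is not adjacent to $j$.*

*(iii) If two rows $R,R'\subseteq U$, possibly equal, satisfy $R\cap R'=K(U)$, then $G(U)$ is bipartite.*

*Proof.* (i) Every row contained in $U'$ contains $j$ or $h$. If $j\notin U'$, then $h\in K(U')$, contrary to assumption. So $j\in V(U')$, and likewise $h\in V(U')$.

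(ii) Some row contained in $U$ avoids $j$. If $h$ is a vertex not adjacent to $j$, some such row avoids both.

(iii) Each edge meets both of the disjoint sets $R\setminus K(U)$ and $R'\setminus K(U)$. ∎

**Theorem 2.2.** *If $U\in\mathcal M$ is not a row, then $U=U'\cup R$ for some $U'\in\mathcal M$ with $U'\subsetneq U$ and some row $R$. Such a $U'$ can be found in polynomial time.*

*Proof.* We maintain a set $U'\in\mathcal M$ with $U'\subsetneq U$, initially a row. Clearly $K(U)\subseteq K(U')$. Equality is impossible, since $\alpha^{U'}x\ge2$ would then strictly dominate $\alpha^Ux\ge2$. Choose $j\in K(U')\setminus K(U)$ and a row $R\subseteq U$ that avoids $j$. If $U'\cup R=U$, stop.

Otherwise start from $U'\cup R$, and repeatedly delete a column that is isolated in the current 2-cover graph. By Lemma 2.1(ii), such a deletion preserves admissibility and leaves $K(\cdot)$ unchanged. We end with a set $U''\in\mathcal M$ such that $U''\subsetneq U$ and $K(U'')\subseteq K(U')\setminus\{j\}$. Replace $U'$ by $U''$ and repeat. Since $K(U')$ shrinks each time, we stop after at most $n$ rounds. ∎

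Break all ties in this proof by smallest index, and call the resulting set $U'$ the *parent* of $U$. We can now apply the reverse search method of Avis and Fukuda [3]. We state it for a family $\mathcal H$, to be either $\mathcal M$ or $\mathcal F$, and we allow two rows per step for use in the next section.

**Procedure L.** Visit each row. To visit a set $U'$:

(i) output $\alpha^{U'}x\ge2$;

(ii) form the distinct sets $U=U'\cup R\cup R'$ different from $U'$, where $R$ and $R'$ are rows, possibly equal;

(iii) visit each such $U$ that belongs to $\mathcal H$ and has parent $U'$.

**Corollary 2.3.** *The minimal inequalities in C can be listed without repetition, with polynomial delay and in polynomial space.*

*Proof.* Take $\mathcal H=\mathcal M$. A parent is a proper subset of its child. Hence the parent relation makes $\mathcal H$ a forest whose roots are the rows and whose paths have at most $n$ nodes. By Theorem 2.2, step (ii) finds every child, so each member of $\mathcal H$ is visited exactly once.

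Each visit examines at most $m^2$ sets, in polynomial time each. At most $n$ visits are in progress at any moment. Only these need to be stored, and only these do any work before the next output. ∎

## 3. Generating the Facets of $P_I^*(A)$

Call a set $S\subseteq V(U)$ *odd in $G(U)$* if every component of the subgraph induced by $S$ contains an odd cycle. The empty set is odd. Thus $U\in\mathcal F$ exactly when $V(U)$ is odd in $G(U)$.

**Lemma 3.1.** *Let $U$ be admissible and let $S$ be odd in $G(U)$.*

*(i) If an admissible set $U'\subseteq U$ releases $S$, then $S$ is odd in $G(U')$.*

*(ii) One can find in polynomial time a set $U'\in\mathcal F$ with $U'\subseteq U$ that releases $S$.*

*Proof.* (i) Every vertex of $S$ has a neighbor in $S$. By Lemma 2.1(i), all vertices of $S$ and all edges between them survive in $G(U')$.

(ii) If $U\in\mathcal F$, take $U'=U$. Otherwise choose $j$ in a bipartite component of $G(U)$. This component is disjoint from $S$, so $U\setminus\{j\}$ is admissible and releases $S$ by Lemma 2.1(ii). By (i), $S$ is odd in $G(U\setminus\{j\})$, and we repeat with this smaller set. ∎

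An odd set can be enlarged by a neighboring vertex, and one row suffices to release that vertex. The difficulty is to start a new component. A whole odd cycle must then be released at once, and doing this with rows alone could take many rows. The next lemma shows that one smaller facet and two rows always suffice.

**Lemma 3.2.** *Let $U$ be admissible and let $S$ be odd in $G(U)$. Let $\Gamma$ be the vertex set of a chordless odd cycle of $G(U)$, with no vertex in $S$ or adjacent to $S$. Then one can find in polynomial time a set $U'\in\mathcal F$ with $U'\subsetneq U$, and rows $R,R'\subseteq U$, such that $U'\cup R\cup R'$ releases $S\cup\Gamma$.*

*Proof.* Let $|\Gamma|=2r+1$. Since $r$ is invertible modulo $2r+1$, we may label $\Gamma$ by the residues modulo $2r+1$ so that the neighbors of $y$ on the cycle are $y+r$ and $y-r$. An *interval* is a set of consecutive residues.

For an interval $W=[a,a+\ell-1]$ of length $\ell$, where $1\le\ell\le r$, define

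$$Q^+(W):=[a+\ell,\ a+r-1],\qquad Q^-(W):=[a+\ell-r,\ a-1],\qquad Q(W):=Q^+(W)\cup Q^-(W).$$

Each of $Q^+(W)$ and $Q^-(W)$ has $r-\ell$ elements. We use two properties.

(a) The vertices of $\Gamma$ outside $W\cup Q(W)$ form the interval $[a+r,\ a+r+\ell]$, of length $\ell+1$.

(b) If $\ell<r$, the sequence
$$a+\ell,\quad a+\ell-r,\quad a+\ell+1,\quad a+\ell+1-r,\quad\dots,\quad a+r-1,\quad a-1$$
is a path in $G(U)$. It passes through all of $Q(W)$ and alternates between $Q^+(W)$ and $Q^-(W)$. Indeed, consecutive terms differ by $-r$ or by $r+1\equiv-r$.

Call $\ell\in\{1,\dots,r\}$ *good* if, for every interval $W$ of length $\ell$, the set $U\setminus W$ is admissible and releases $S\cup Q(W)$. When $W=\{a\}$, the set $Q(W)$ consists of all vertices of $\Gamma$ except $a$ and its two neighbors on the cycle. Since the cycle is chordless and has no edge to $S$, Lemma 2.1(ii) shows that 1 is good. Let $\ell$ be the largest good value.

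*Case 1: $\ell=r$.* Let $W=[0,r-1]$. By Lemma 3.1(i), $S$ is odd in $G(U\setminus W)$. By Lemma 3.1(ii), some $U'\in\mathcal F$ with $U'\subseteq U\setminus W$ releases $S$. It also releases $W$, being disjoint from it. Since $r$ is good, there is a row $R\subseteq U$ avoiding $[r,2r-1]$ and a row $R'\subseteq U$ avoiding the vertex $2r$. These sets have the required property.

*Case 2: $\ell<r$.* An interval of length $\ell+1$ consists of an interval $W$ of length $\ell$ and the first element of $Q^+(W)$. Since $\ell$ is good,

$$(3.1)\qquad\text{every interval of length } \ell+1 \text{ is avoided by some row contained in } U.$$

However, $\ell+1$ is not good. So there are an interval $W'$ of length $\ell+1$ and a vertex $y\in S\cup Q(W')$ such that no row contained in $U$ avoids $W'\cup\{y\}$. Negating all labels preserves the cycle and the intervals, and interchanges $Q^+$ with $Q^-$. We may therefore assume that $y\in S\cup Q^+(W')$.

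Write $W'=W\cup\{w\}$, where $W=[a,a+\ell-1]$ and $w=a+\ell$. Then $Q^+(W)=\{w\}\cup Q^+(W')$. As $\ell$ is good, $U\setminus W$ releases $S\cup Q(W)$. By Lemmas 3.1(i) and 2.1(i), the set $S$ is odd in $G(U\setminus W)$, and the path in (b) is a path of this graph. Moreover, $wy$ is an edge of this graph, because no row contained in $U\setminus W$ avoids both $w$ and $y$.

If $y\in S$, this edge joins the path to $S$. If $y\in Q^+(W')$, the part of the path from $w$ to $y$ has even length, so the edge closes an odd cycle. In both cases $S\cup Q(W)$ is odd in $G(U\setminus W)$.

By Lemma 3.1(ii), some $U'\in\mathcal F$ with $U'\subseteq U\setminus W$ releases $S\cup Q(W)$, and it releases $W$ as well. By (a) and (3.1), a single row $R=R'\subseteq U$ avoids all the remaining vertices of $\Gamma$.

In both cases $U'\ne U$, since $W\neq\emptyset$. The value $\ell$, and the other objects used above, are found by scanning the rows for each interval and each vertex. ∎

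**Theorem 3.3.** *If $U\in\mathcal F$ is not a row, then*
$$U=U'\cup R\cup R'$$
*for some $U'\in\mathcal F$ with $U'\subsetneq U$ and some rows $R,R'$, possibly equal. Such a $U'$ can be found in polynomial time.*

*Proof.* We maintain a set $S$ that is odd in $G(U)$, and a set $U_0\in\mathcal F$ with $U_0\subsetneq U$ that releases $S$. Initially $S=\emptyset$ and $U_0$ is a row contained in $U$.

By Lemma 3.1(i), we have $S\subseteq U_0$. Also $K(U)\subseteq K(U_0)\subseteq U_0$. Since $U_0\ne U$, it follows that $S\ne V(U)$. We enlarge $S$ to a set $S'$ as follows.

If some $j\in V(U)\setminus S$ has a neighbor in $S$, put $S':=S\cup\{j\}$ and $U':=U_0$. Let $R=R'$ be a row contained in $U$ that avoids $j$.

Otherwise $S$ is a union of components of $G(U)$. Choose another component. It is not bipartite, because $U\in\mathcal F$. Let $\Gamma$ be the vertex set of a shortest odd cycle in it; this cycle is chordless. Put $S':=S\cup\Gamma$, and take $U'$, $R$, $R'$ from Lemma 3.2.

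In either case $S'$ is odd in $G(U)$ and is released by $U'':=U'\cup R\cup R'\subseteq U$. If $U''=U$, stop. Otherwise $S'$ is odd in $G(U'')$ by Lemma 3.1(i). Lemma 3.1(ii) then gives a member of $\mathcal F$ that is contained in $U''\subsetneq U$ and releases $S'$. Take it as the new $U_0$, replace $S$ by $S'$, and repeat. Since $S$ grows each time, we stop after at most $n$ rounds. ∎

**Corollary 3.4.** *The inequalities in C that define facets of $P_I^*(A)$ can be listed without repetition, with polynomial delay and in polynomial space.*

*Proof.* Fix the ties in the construction of Theorem 3.3, and let the resulting $U'$ be the parent of $U$. Run Procedure L with $\mathcal H=\mathcal F$. The proof of Corollary 2.3 applies unchanged. ∎

**Corollary 3.5.** *If $P_I^*(A)$ has a nontrivial facet in C, it has one whose support is the union of three rows. In particular, the existence of such a facet can be decided in polynomial time.*

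*Proof.* Apply Theorem 3.3 to a smallest member of $\mathcal F$ that is not a row. Then $U'$ is a row. ∎

**Example 3.1.** Let $p\ge3$ and $D=\{v_1,\dots,v_p\}$, and take the rows $R_i=(D\setminus\{v_i\})\cup\{z_i\}$ for $i=1,\dots,p$. For $I\subseteq\{1,\dots,p\}$ with $|I|\ge3$, let $U_I$ be the union of the rows $R_i$, $i\in I$.

The graph $G(U_I)$ consists of a clique on $\{v_i\mid i\in I\}$ and the pendant edges $v_iz_i$. Hence $U_I\in\mathcal F$. There are exponentially many such facets, and $U_I$ is not the union of fewer than $|I|$ rows.

When $|I|=3$, a proper subset of $U_I$ contains at most two rows. By Lemma 2.1(iii), it belongs to $\mathcal F$ only if it is a row. So the two rows in Theorem 3.3 cannot be replaced by one. ∎

**Example 3.2.** Take the rows $\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}$. The inequality $x_1+x_2+x_3+x_4\ge2$ is minimal, and it cuts off the point $(\frac23,\frac13,\frac13,\frac13)$ of the linear relaxation. But $G(N)$ is a star, and every proper subset of $N$ contains at most two rows. So C contains no nontrivial facet. ∎

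## 4. The Facets of $P_I(A)$

By statements 3 and 4, the facets of $P_I(A)$ in C are the facets of $P_I^*(A)$ in C that also satisfy (1.1). This condition can be checked in polynomial time for any one inequality. Nevertheless it makes the search intractable.

**Theorem 4.1.** *It is NP-complete to decide, for a matrix $A$ with at least two ones in each row, whether $P_I(A)$ has a nontrivial facet in C.*

*Proof.* The support $U$ of such a facet is a certificate. Indeed, (1.1) holds for $j$ exactly when some element of $K(U)$, or some edge of $G(U)$, meets all rows contained in $U\cup\{j\}$.

We reduce from satisfiability. Given a formula with nonempty clauses, add five unit clauses on five new variables. This does not affect satisfiability. Let the clauses be $E_1,\dots,E_p$, with indices taken modulo $p\ge5$.

The matrix has columns $v_i$ and $h_i$ for each clause $E_i$, and columns $u$, $\bar u$ and $g_u$ for each variable $u$. Put $D:=\{v_1,\dots,v_p\}$. The rows are

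- the *long* rows $(D\setminus\{v_i\})\cup\{z\}$, for every $i$ and every literal $z\in E_i$;
- the *short* rows $\{h_i,v_i\}$ and $\{h_i,v_{i+1}\}$, for every $i$, and $\{g_u,u\}$ and $\{g_u,\bar u\}$, for every variable $u$.

No row contains another, and each has at least two elements. We claim that satisfiability is necessary and sufficient for the existence of a nontrivial facet of $P_I(A)$ in C.

*Sufficiency.* Let $Z$ be an inclusionwise minimal set of literals that meets every clause and contains no complementary pair. Put $U:=D\cup Z$.

All rows contained in $U$ are long. Each $v_i$ is avoided by one of them. So is each $z\in Z$, because $|Z|\ge5$. Hence $K(U)=\emptyset$. A long row avoids only one element of $D$, so $D$ is a clique of $G(U)$. By minimality, each $z\in Z$ is the only member of $Z$ in some clause $E_{i(z)}$, and then $z$ is adjacent to $v_{i(z)}$. Thus $G(U)$ is connected and not bipartite.

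To verify (1.1) for $j\notin U$, we give a pair $T\subseteq U$ that meets all rows contained in $U\cup\{j\}$. The required cover is then $T\cup(N\setminus(U\cup\{j\}))$.

- If $j=h_i$, take $T=\{v_i,v_{i+1}\}$.
- If $j=g_u$ and $Z$ contains a literal $z$ of $u$, this literal is unique. Take $T=\{z,v_{i(z)}\}$.
- In all other cases only long rows occur. Take $T=\{v_1,v_2\}$.

So $\alpha^Ux\ge2$ defines a nontrivial facet of $P_I(A)$.

*Necessity.* Let $\alpha^Ux\ge2$ define a nontrivial facet of $P_I(A)$. Then (1.1) holds and $G(U)$ is not bipartite. By Lemma 2.1(iii),

$$(4.1)\qquad\text{no two rows contained in } U, \text{ equal or not, have intersection } K(U).$$

In particular, any two rows contained in $U$ intersect.

First, $U$ contains a long row. Indeed, the short rows are the edges of a bipartite graph. Pairwise intersecting short rows therefore form a star or a single edge, and both possibilities contradict (4.1). Hence $U$ contains all of $D$ except at most one element.

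Next, $U$ contains no short row. Suppose that it contains the short row $R$. At most two of the $p\ge5$ triples $\{h_i,v_i,v_{i+1}\}$ meet $R$, and at most two contain an element of $D\setminus U$. Choose $i$ for which neither happens. Then $h_i\notin U$, since otherwise $\{h_i,v_i\}$ and $R$ would be disjoint rows contained in $U$. Every cover avoiding $h_i$ contains $v_i$, $v_{i+1}$ and an element of $R$. These are three distinct elements of $U$, contradicting (1.1).

If some $v_i$ were outside $U$, all rows contained in $U$ would have the form $(D\setminus\{v_i\})\cup\{z\}$, contradicting (4.1). Thus $D\subseteq U$. As $U$ contains no short row, it contains no $h_i$.

Apply (1.1) to $h_i$. The resulting tight cover contains both $v_i$ and $v_{i+1}$, so $\alpha^U_{v_i}=1$. Hence some long row contained in $U$ avoids $v_i$. This holds for every $i$, so the set $Z$ of literals in $U$ meets every clause.

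Finally, suppose $u,\bar u\in Z$. Then $g_u\notin U$, and (1.1) gives a tight cover $B$ avoiding $g_u$. This cover contains $u$ and $\bar u$, so $B\cap U=\{u,\bar u\}$. One of the added unit clauses concerns a variable other than $u$. Its long row is contained in $U$ and is missed by $B$, a contradiction. So $Z$ contains no complementary pair, and the formula is satisfiable. ∎

**Corollary 4.2.** *Unless P = NP, no algorithm lists the inequalities in C that define facets of $P_I(A)$ in time polynomial in $m$, $n$ and their number.*

*Proof.* Run such an algorithm for the time it is allowed when there are $m$ outputs. If it halts, inspect the list. If it does not, there are more than $m$ facets in C, so one of them is nontrivial. This decides the problem of Theorem 4.1. ∎

## 5. Minimal Inequalities with Larger Right-Hand Sides

Fix $k\ge2$. Call $\alpha\in\{0,\dots,k\}^N$ *$k$-valid* if $\alpha x\ge k$ is valid. A minimal valid inequality with nonnegative integer coefficients and right-hand side $k$ has no coefficient above $k$. These inequalities therefore correspond to the componentwise minimal $k$-valid vectors. Among them are the vectors $k\chi^R$, where $\chi^R$ is the incidence vector of a row $R$.

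A vector $\alpha$ with support $U$ is $k$-valid exactly when $U\setminus T$ contains a row for every $T\subseteq U$ with $\alpha(T)<k$. Such a set $T$ has fewer than $k$ elements, so for fixed $k$ the test takes polynomial time.

It is tempting to build the list for $k$ from the lists for smaller right-hand sides. But those lists can be exponentially longer.

**Example 5.1.** Partition $N$ into $q\ge2$ triples. Take as rows the sets $N\setminus\{j,h\}$ with $j$ and $h$ in different triples. The covers are the pairs within a triple and the sets with at least three elements.

Assigning the values $1,2,2$ to each triple in any order gives $3^q$ minimal 3-valid vectors. On the other hand, a 4-valid vector has at most two entries below 2. Given the positions and values of these entries, a cover containing two of the other columns imposes no further condition. Each other entry is thus subject only to a lower bound of its own. Hence there are only $O(n^2)$ minimal 4-valid vectors. ∎

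We use instead a rule that keeps the right-hand side fixed.

**Procedure $C_k$.**

(i) Choose $J\subseteq N$ with $|J|\le k$, and integers $w_j\in\{1,\dots,k-1\}$ for $j\in J$, with $\sum_{j\in J}w_j\ge k$.

(ii) For each $j\in J$, choose a $k$-valid vector $\beta^j$ with $\beta^j_h\le w_h$ for all $h\in J\setminus\{j\}$.

(iii) Put $\gamma_h:=w_h$ for $h\in J$, and $\gamma_h:=\max_{j\in J}\beta^j_h$ for $h\notin J$.

The vector $\gamma$ is $k$-valid. For let $B$ be a cover. If $J\subseteq B$, then $\gamma(B)\ge\sum_{j\in J}w_j\ge k$. If $B$ avoids some $j\in J$, then $\gamma(B)\ge\beta^j(B)\ge k$.

The next theorem shows that this rule is complete. Its induction follows the pattern of Gilmore's criterion for conformal hypergraphs [5]; see [9] for incremental algorithms for the related problem of listing the transversals of a hypergraph of bounded rank.

**Theorem 5.1.** *Let $\mathcal L$ be a set of minimal $k$-valid vectors that contains $k\chi^R$ for every row $R$. Then $\mathcal L$ contains all minimal $k$-valid vectors if and only if every vector $\gamma$ obtained by Procedure $C_k$ from members of $\mathcal L$ satisfies $\gamma\ge\beta$ for some $\beta\in\mathcal L$.*

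*Proof.* Necessity is clear, since $\gamma$ is $k$-valid.

For sufficiency, we show that every $k$-valid $\alpha$ satisfies $\alpha\ge\beta$ for some $\beta\in\mathcal L$. We use induction on the size of $T:=\{j\mid 0<\alpha_j<k\}$.

If $\alpha(T)<k$, then $\{j\mid\alpha_j<k\}$ is not a cover. It misses some row $R$, and $\alpha\ge k\chi^R$.

Otherwise choose an inclusionwise minimal $J\subseteq T$ with $\alpha(J)\ge k$. Then $|J|\le k$. For $j\in J$, raising $\alpha_j$ to $k$ gives a $k$-valid vector with a smaller set $T$. By induction, this vector is at least some $\beta^j\in\mathcal L$. Thus $\beta^j_h\le\alpha_h$ for all $h\ne j$. Procedure $C_k$ applies with $w_j=\alpha_j$ and yields $\gamma\le\alpha$. By hypothesis, $\gamma\ge\beta$ for some $\beta\in\mathcal L$. ∎

**Corollary 5.2.** *For every fixed $k\ge2$, the minimal valid inequalities with nonnegative integer coefficients and right-hand side $k$ can be listed without repetition in incremental polynomial time.*

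*Proof.* Start with the vectors $k\chi^R$. Given the current list $\mathcal L$, try all of the at most $k(kn|\mathcal L|)^k$ applications of Procedure $C_k$ to its members. If every result is at least some member of $\mathcal L$, the list is complete by Theorem 5.1.

Otherwise take a result $\gamma$ for which this fails, and lower its entries one unit at a time as long as it remains $k$-valid. This takes polynomial time and gives a minimal $k$-valid vector that is not in $\mathcal L$. Add it to the list and repeat. ∎

The minimal $k$-valid vectors are the exponent vectors of the minimal generators of the $k$-th symbolic power of the squarefree monomial ideal generated by the rows [11]. Generating sets for the second symbolic power, indexed by sets of rows and not always minimal, are studied in [7]. Corollary 2.3 lists the minimal generators of that power with polynomial delay, and Corollary 5.2 lists those of any fixed symbolic power in incremental polynomial time.

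We do not know whether Corollary 5.2 holds with polynomial delay for $k\ge3$, or whether Corollary 3.4 extends to facets with right-hand side 3.
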